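# EXACT ASYNERGISTIC RANK REGRESSION: TWO DRUGS, THREE DRUGS, AND RANDOM DESIGNS

Claude

*Autonomous unpublished manuscript*

Key Words: Synergy; Dose-Response; Maximum Rank Correlation; Computational Complexity; Smoothed Analysis.

## ABSTRACT

An ordering of distinct dose combinations is asynergistically consistent if it is induced by a monotone response surface whose contours are flat, though not necessarily parallel. We ask what these orderings are, and whether rank correlation can be maximized over them exactly. For two drugs, consistency can be checked four points at a time, and the maximum for $n$ observations can be found in $O(n^2\log n)$ operations. For three drugs, no bounded number of points suffices, and the maximization is NP-hard, even to within any fixed negative power of $n$. The hard instances use only 1:1 mixtures of two drugs, with tied responses and finely specified doses. Such instances are fragile. For any fixed number of drugs and independent observations satisfying a bounded density condition, an exact maximizer can be found in polynomial time with high probability.

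## 1. INTRODUCTION

Suppose two drugs are given in the combinations $(4,2)$, $(2,4)$, $(8,4)$ and $(4,5)$ mg, and suppose they do not interact. The first two combinations lie on the line from 6 mg of Drug 1 to 6 mg of Drug 2. As we show in Section 3, if $(4,2)$ is more effective than $(2,4)$, then 6 mg of Drug 1 is more effective than 6 mg of Drug 2. The last two lie on the line from 24 mg of Drug 1 to 6 mg of Drug 2, so $(8,4)$ must then be more effective than $(4,5)$. Asynergy therefore excludes some rankings that monotonicity allows.

For $p\ge2$ drugs, let $f$ be continuous on $\mathcal R_+^p=[0,\infty)^p$ and strictly increasing in each argument. Assume that its marginal curves $f_1,\dots,f_p$ have a common range. A design is a set of $n\ge 2$ distinct nonzero points of $\mathcal R_+^p$.

**Definition 1.** *The surface $f$ is asynergistic if*

$$\sum_{j=1}^p \frac{x_j}{f_j^{-1}(f(x))}=1\qquad\text{for all }x\ne0. \tag{1}$$

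*A strict total ordering $\succ$ of a design is (asynergistically) consistent if there is an asynergistic $f$ such that $x\succ x'$ exactly when $f(x)>f(x')$.*

Put $a(y)=(1/f_1^{-1}(y),\dots,1/f_p^{-1}(y))$. By (1), $f(x)>y$ if and only if $a(y)\cdot x>1$. As $y$ decreases, $a(y)$ traces a *path*: a continuous curve from the origin along which every coordinate increases strictly and without bound. Conversely, every path $\gamma(t)$, $t\ge0$, comes from the surface $f(x)=1/t(x)$, $f(0)=0$, where $\gamma(t(x))\cdot x=1$. We say that the path *crosses* $x$ at time $t(x)$. A consistent ordering is thus the order in which some path crosses the design points.

Given responses $Y_1,\dots,Y_n$, possibly tied, let $R_i=\#\{j:Y_j\le Y_i\}$. Define the loss

$$L(\succ)=\sum_{x_i\succ x_j}\omega_{ij},\qquad \omega_{ij}=(R_j-R_i)_+\quad\text{or}\quad \omega_{ij}=\mathbf 1\{R_j>R_i\}. \tag{2}$$

If $\rho_i=1+\#\{j:x_i\succ x_j\}$ is the fitted rank, the first choice gives

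$$\sum_iR_i\rho_i=\sum_iR_i+\sum_{i<j}\max(R_i,R_j)-L.$$

Minimizing $L$ over consistent orderings is then the Spearman problem of Donohue, Abramson & Gamst (2008). The second choice gives Kendall's criterion. Our results hold for both. We set $q=3$ for Spearman and $q=2$ for Kendall, so that $L/n^q$ is on the scale of a correlation.

Our goal is to describe the consistent orderings and to decide when (2) can be minimized exactly. Section 2 reviews earlier work, and Section 3 solves the problem for two drugs. Section 4 shows that both the description and the algorithm break down for three drugs in the worst case, and that polynomial time is recovered for random designs. The proofs for Section 4 are in the appendix.

## 2. REVIEW OF EXISTING METHODS

### 2.1. PARALLEL CONTOURS

Han (1987) and Cavanagh & Sherman (1998) maximize rank correlation over the orderings induced by a linear index. For fixed $p$ there are only $O(n^{2p-2})$ of these (Cover, 1967), and they can be listed in polynomial time. By Helly's theorem, an ordering comes from a positive index whenever each of its restrictions to at most $2p$ points does. Shin & Todorov (2021) compute Han's estimator exactly by mixed integer programming. With parallel contours, then, nothing special happens between two drugs and three.

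### 2.2. NONPARALLEL CONTOURS

Kelly & Rice (1990) build an asynergistic surface from fitted marginal curves. Donohue et al. (2008) fit the ordering directly. Their Asynergymax algorithm, for two drugs, improves the slopes of groups of contours and removes any crossings that result. It is offered as an approximation, and the optimum is bracketed using parallel contours on one side and the coordinatewise partial ordering on the other. We know of no earlier exact polynomial algorithm or hardness result for this problem.

Related objects occur elsewhere. The betweenness preferences of Dekel (1986) have flat, nonparallel indifference sets. Consistent orderings are special cases of the pseudo-sweeps discussed by Padrol & Philippe (2021), in which a sweeping hyperplane may change direction. Here successive hyperplanes must also be disjoint throughout the orthant.

### 2.3. BORROWED IDEAS

Our two-drug algorithm ends in a binary isotonic regression in the plane, which is a known problem (Stout, 2013). Theorem 3 is in the spirit of the nonaxiomatizability results of Scott & Suppes (1958). The idea of making a path in three dimensions split and recombine comes from the work of Canny & Reif (1987) on shortest paths among obstacles. Theorem 5 is a smoothed analysis in the sense of Spielman & Teng (2004). Its strategy, showing that an optimum survives rounding by varying one input at a time, follows Beier & Vöcking (2006). The constructions and estimates needed here are proved below.

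## 3. MAXIMIZING RANK CORRELATION EXACTLY: TWO DRUGS

Call $e=(u,v)$ an *incomparable pair* if $u_1>v_1$ and $u_2<v_2$. The line through $u$ and $v$ meets the axes at $(s_e,0)$ and $(0,t_e)$, with $s_e,t_e>0$. A set $I$ of incomparable pairs is *closed* if

$$e\in I,\quad s_{e'}\ge s_e,\quad t_{e'}\le t_e\quad\Longrightarrow\quad e'\in I.$$

For an ordering $\succ$, let $I(\succ)$ be the set of incomparable pairs $(u,v)$ with $u\succ v$.

**Theorem 2.** *Let $p=2$.*

*(a) An ordering is consistent if and only if it extends the coordinatewise partial ordering and $I(\succ)$ is closed. Every closed set arises from exactly one consistent ordering.*

*(b) An ordering is consistent if and only if each of its restrictions to at most four points is consistent. Four cannot be replaced by three.*

*(c) A consistent ordering of minimal loss can be found in $O(n^2\log n)$ arithmetic operations and comparisons.*

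*Proof.* (a) Let $f$ be asynergistic and put $\alpha=f_2^{-1}\circ f_1$. Consider the segment from $(0,t_e)$ to $(s_e,0)$. If two of its points have the same response, then by (1) the segment is a contour. Otherwise $f$ is injective and continuous on the segment, hence strictly monotone. Since $u$ is nearer than $v$ to $(s_e,0)$,

$$\operatorname{sign}\{f(u)-f(v)\}=\operatorname{sign}\{\alpha(s_e)-t_e\}. \tag{3}$$

As $\alpha$ is increasing, $I(\succ)$ is closed for every consistent ordering.

Conversely, let $I$ be closed. Put $m(s)=\max\{t_e:e\in I,\ s_e\le s\}$, with $\max\emptyset=0$. Then $m(s_e)\ge t_e$ for $e\in I$, and $m(s_e)<t_e$ for $e\notin I$. For small $\varepsilon>0$, set $\alpha(s_e)=m(s_e)+\varepsilon s_e$ and extend $\alpha$ to an increasing bijection of $\mathcal R_+$. By (3), the asynergistic surface with $f_1(s)=s$ and $f_2=\alpha^{-1}$ induces a strict ordering with $I(\succ)=I$. Comparable pairs are ordered by monotonicity, so this ordering is unique.

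(b) A violation of the conditions in (a) involves at most two pairs. For sharpness, take $(4,5)\succ(8,4)\succ(4,2)\succ(2,4)$. Its two incomparable pairs have intercepts $(6,6)$ and $(24,6)$, and only the first is in $I(\succ)$, so it is inconsistent. Every triple contains just one incomparable pair and is consistent.

(c) For $e=(x_i,x_j)$ put $w_e=\omega_{ij}-\omega_{ji}$. Up to a constant, $L=\sum_{e\in I}w_e$. Replace the distinct values $t_e$ by their ranks $1,\dots,K$. The closed sets are then the sets $\{e:t_e\le h(s_e)\}$, where $h$ is nondecreasing with values in $\{0,\dots,K\}$.

Start with an array $W(0)=\dots=W(K)=0$ and write $V(r)=\min_{r'\le r}W(r')$. For each distinct value $s$ of the $s_e$, in increasing order:

1. For every $e$ with $s_e=s$, set $W(t_e):=V(t_e)$.
2. Then, for every such $e$, add $w_e$ to all $W(r)$ with $r\ge t_e$.

Let $g(r)$ be the total added at $r$ in step 2. It is constant between consecutive positions reset in step 1. Hence the two steps replace $V(r)$ by $\min_{r'\le r}\{V(r')+g(r')\}$. By induction, $V(r)$ is the least cost of the pairs processed so far when the latest threshold is at most $r$.

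There are $O(n^2)$ assignments, range additions and prefix minima, each costing $O(\log n)$ in a segment tree. Recording the minimizer at each assignment recovers $I$. Counting the comparisons won by each point then gives the ordering. □

Part (a) requires no separate check of transitivity. Since closed sets are preserved by unions and intersections, it also shows that the consistent orderings form a distributive lattice.

## 4. THREE DRUGS AND RANDOM DESIGNS

Call a three-drug design *pairwise* if it lies on the rays through $(0,1,1)$, $(1,0,1)$ and $(1,1,0)$. Every treatment is then a 1:1 mixture of two drugs. The negative results already hold for these designs. They extend to $p>3$ by giving the remaining drugs dose zero.

**Theorem 3.** *For every $m$ there is a pairwise design with an inconsistent ordering whose restrictions to at most $m$ points are all consistent.*

Consistency of a given ordering can still be checked by linear programming (Lemma 6). Finding the best ordering is harder. Recall that the exponential time hypothesis (ETH) says that, for some $c>0$, 3-SAT with $k$ variables cannot be solved in time $O(2^{ck})$.

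**Theorem 4.** *Fix $p\ge3$. Let the doses be rational numbers written in binary, and allow tied responses.*

*(a) Deciding whether some consistent ordering has loss at most a given integer is NP-complete, even for pairwise designs.*

*(b) For every fixed $\xi>0$, it is NP-hard to find a consistent ordering for which $L/n^q$ is within $n^{-\xi}$ of its minimum.*

*(c) Up to a factor polynomial in the input length, the minimum can be found in time $2^{O(n)}$. Under ETH, it cannot be found in time $2^{o(n)}$.*

With three drugs, a path can carry a real number from one part of the design to the next. Small groups of observations force it to add or subtract a prescribed amount, and the last group checks the total.

This mechanism needs finely placed doses, and randomness destroys it. Suppose the pairs $(X_i,Y_i)$ are independent, with $X_i\in[0,1]^p$. Suppose also that for some $\kappa\ge1$ and probability measures $\nu_i$,

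$$\mathbf P\{(X_i,Y_i)\in E\}\le\kappa\,(\mathrm{Leb}\times\nu_i)(E)\qquad\text{for all Borel sets }E. \tag{4}$$

**Theorem 5.** *For each fixed $p\ge2$ there are a constant $c_p$ and a deterministic algorithm with the following property. Given the data, $\kappa$ and $\theta\in(0,1)$, the algorithm uses at most $(n\kappa/\theta)^{c_p}$ arithmetic operations and comparisons. For independent observations satisfying (4), it returns a consistent ordering of exactly minimal loss with probability at least $1-\theta$.*

Condition (4) does not require the true surface to be asynergistic, or even monotone. If the design density is at most $K$, it holds with $\kappa=2K$ for binary responses. For a bounded regression function with range of length $M$ and independent $N(0,s^2)$ errors, it holds with $\kappa=K\{1+M/(s\sqrt{2\pi})\}$. This covers the uniform square and triangular designs of Donohue et al. (2008) with Gaussian errors. It also holds, with $\kappa=s^{-p}$, for arbitrary fixed responses when each dose vector is drawn uniformly from its own subcube of side $s$.

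Table 1 summarizes the results. The exponent $c_p$ from our proof is large, so Theorem 5 does not yet give a practical method. We also do not know whether the three-drug problem remains hard when doses are integers bounded by a polynomial in $n$.

## 5. APPENDIX

A *chain* is a sequence $b_1\le\dots\le b_m$ in $\mathcal R_+^p$, ordered coordinatewise. A vector $b$ *separates $x$ from $x'$* if $b\cdot x>1>b\cdot x'$.

**Lemma 6.** *(i) If $z_1\succ\dots\succ z_n$ is consistent, there is a chain in which $b_k$ separates each of $z_1,\dots,z_k$ from each of $z_{k+1},\dots,z_n$, for $1\le k<n$.*

*(ii) For any chain, there is a consistent ordering in which $x\succ x'$ whenever a member of the chain separates $x$ from $x'$.*

*Proof.* For (i), take points of the path between consecutive crossings.

For (ii), append a vector $b$ large enough that $b\cdot x>1$ on the whole design. Perturb the chain so that it is positive and strictly increasing in every coordinate, keeping all separations. Join the origin to its members in turn, and continue in the direction $\mathbf 1=(1,\dots,1)$. For $x\ne x'$, the set $\{a:a\cdot x=a\cdot x'=1\}$ is empty or is an affine set of codimension two missing the origin. A generic perturbation makes the path avoid these sets, so the crossing times are distinct. □

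Consistency of $z_1\succ\dots\succ z_n$ is therefore equivalent to the existence of a chain with $b_k\cdot z_k>1>b_k\cdot z_{k+1}$ for all $k<n$. This is a linear feasibility problem.

### 5.1. PROOF OF THEOREM 3

For $a\in\mathcal R^3_+$ put

$$\sigma=(\sigma_1,\sigma_2,\sigma_3)=a_1(0,1,1)+a_2(1,0,1)+a_3(1,1,0).$$

Write $[j,c]$ for the design point $(\mathbf 1-e_j)/c$, where $e_j$ is the $j$th unit vector, and call $c$ its *level*. A path crosses $[j,c]$ when $\sigma_j=c$. Along any path or chain, the increments of $\sigma$ obey

$$|\Delta\sigma_i-\Delta\sigma_j|\le\Delta\sigma_l\le\Delta\sigma_i+\Delta\sigma_j,\qquad\{i,j,l\}=\{1,2,3\}. \tag{5}$$

Take $k>\max(m,1)$. For $1\le j\le k$, let $P_j$ be the pair $[1,5j+1]\succ[2,5j]$ if $j$ is odd, and the pair $[2,5j+1]\succ[1,5j]$ if $j$ is even. Consider the ordering that lists $P_1,\dots,P_k$ and ends with $[3,2k-1]$.

Suppose it comes from a path. Between the two crossings of $P_j$ we have $\sigma_1-\sigma_2>1$ for odd $j$, and $\sigma_1-\sigma_2<-1$ for even $j$. Thus $\sigma_1-\sigma_2$, which starts at zero, has total variation greater than $2k-1$ before $P_k$ is completed. By (5), $\sigma_3>2k-1$ at that time, so the last point has already been crossed. This is a contradiction.

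Any $m$ points miss some pair $P_i$. It remains to show that deleting $P_i$ leaves a consistent ordering. Put $\eta=1/(2k)$, and let $m_j=j$ for $j<i$ and $m_j=j-1$ for $j>i$. For odd $j\ne i$, define

$$b_j=\Big((1+\eta)(m_j-1),\ \ (1+\eta)m_j,\ \ 5j-(1+\eta)(m_j-1)-\eta/2\Big).$$

For even $j\neq i$, interchange the first two coordinates. At $b_j$, the values of $\sigma_1$ and $\sigma_2$ are $5j+1+\eta/2$ and $5j-\eta/2$, in the order needed to separate the members of $P_j$. Also $\sigma_3\le(1+\eta)(2k-3)<2k-1$. Hence $b_j+e_3$ separates the second member of $P_j$ from the next point in the ordering.

Between consecutive retained pairs, $m_j$ increases by exactly one. The vectors $b_j,\ b_j+e_3$, taken in order of $j$, therefore form a chain, and Lemma 6 applies. □

### 5.2. PROOF OF THEOREM 4

We reduce from PARTITION: given positive integers $w_1,\dots,w_k$, decide whether $\sum_i\pm w_i=0$ for some choice of signs. This problem is NP-complete (Garey & Johnson, 1979). Under ETH it has no algorithm running in time $2^{o(k)}$ times a polynomial in the input length. This follows from the sparsification lemma of Impagliazzo, Paturi & Zane (2001) and the standard reduction from 3-SAT, which uses a number of integers linear in the number of variables and clauses.

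After scaling, assume that every $w_i$ is a multiple of $20k$. Put $W=\sum_iw_i$ and $D=10W$. For $0\le i\le k$, define

$$A_i=3D(i+1),\qquad B_i=A_i+w_1+\dots+w_i,\qquad C_i=3D+2Di.$$

Let $r_0=r_k=1$, and let $r_i=2W$ otherwise. *Group $i$* consists of twelve points in three classes:

- *High:* $[1,A_i-1]$, $[2,B_i-1]$, and three *guards* $[3,C_i-r_i-j]$, $j=0,1,2$.
- *Middle:* $U_i=[3,C_i-D+1]$ and $V_i=[3,C_i+D-1]$.
- *Low:* $[1,A_i+1]$, $[2,B_i+1]$, and three guards $[3,C_i+r_i+j]$, $j=0,1,2$.

Responses are equal within a class. They decrease from high to middle to low, and from each group to the next.

Within a group, let $\lambda_1,\lambda_2,\lambda_3$ be the costs of placing a middle point before a high one, a low before a middle, and a low before a high. These costs are $(5,2,7)$ for Spearman and $(1,1,1)$ for Kendall. In both cases $3\lambda_3>\lambda_1+\lambda_2$. Set

$$L_0=4(k+1)(\lambda_1+\lambda_2).$$

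For a consistent ordering, define three counts:

- $F_i$ is the number of the points $[1,A_i-1]$, $[2,B_i-1]$ that follow $U_i$.
- $S_i$ is the number of the points $[1,A_i+1]$, $[2,B_i+1]$ that precede $V_i$.
- $G_i$ is the number of pairs in group $i$ in which a low point precedes a high one.

**Lemma 7.** *Every consistent ordering has $L\ge L_0$. Equality requires $F_i=S_i=1$ and $G_i=0$ for all $i$.*

*Proof.* Points on a ray are crossed in order of level. So $U_i$ precedes the three high guards, and the three low guards precede $V_i$. The loss within group $i$ is therefore at least

$$3(\lambda_1+\lambda_2)+\lambda_1F_i+\lambda_2S_i+\lambda_3G_i. \tag{6}$$

Suppose $F_i=0$. When $U_i$ is crossed, $\sigma_1>A_i-1$ and $\sigma_2>B_i-1$. By the time the first high guard is crossed, $\sigma_3$ has risen by $D-r_i-3>4$. By (5), one of $\sigma_1,\sigma_2$ has risen by more than 2. A low point therefore precedes all three high guards, and $G_i\ge3$.

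If $S_i=0$, the same argument, run backward from $V_i$ to the last low guard, gives $G_i\ge3$. In either case (6) exceeds $4(\lambda_1+\lambda_2)$. In the remaining case $F_i,S_i\ge1$, and the assertion follows from (6). □

**Lemma 8.** *A consistent ordering with $L=L_0$ exists if and only if the PARTITION instance has a solution.*

*Proof.* Suppose a path attains $L_0$. Since $G_i=0$, there is a time $\tau_i$ after all high crossings and before all low crossings of group $i$. At that time

$$|\sigma_1-A_i|<1,\qquad|\sigma_2-B_i|<1,\qquad\sigma_3=C_i+d_i\ \text{ with }\ |d_i|<r_i. \tag{7}$$

Fix $i\ge1$, and put $h=D-d_{i-1}$ and $h'=D+d_i$. Both exceed $8W$. We follow $\sigma_1-\sigma_2$ through three periods.

From $\tau_{i-1}$ to the crossing of $V_{i-1}$, the coordinate $\sigma_3$ rises by $h-1$. Since $S_{i-1}=1$, one of $\sigma_1,\sigma_2$ rises by less than 2. By (5), the rise in the other is within 2 of $h-1$. So $\sigma_1-\sigma_2$ changes by $\pm h$, with error less than 5.

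From $V_{i-1}$ to $U_i$, the coordinate $\sigma_3$ rises by 2. So $\sigma_1-\sigma_2$ changes by at most 2.

From $U_i$ to $\tau_i$, the coordinate $\sigma_3$ rises by $h'-1$. Since $F_i=1$, one of $\sigma_1,\sigma_2$ rises by less than 2. As in the first period, $\sigma_1-\sigma_2$ changes by $\pm h'$, with error less than 5.

By (7), the total change is within 4 of $-w_i$. Hence $|\pm h\pm h'+w_i|<16$ for some signs. These signs are opposite, because $h+h'>16W$. Since $h'-h=d_{i-1}+d_i$, there is $s_i\in\{-1,1\}$ with

$$|d_{i-1}+d_i-s_iw_i|<16. \tag{8}$$

Take the alternating sum and use $|d_0|,|d_k|<1$. This gives $|\sum_i(-1)^is_iw_i|<16k+2$. The sum is a multiple of $20k$, so it is zero.

Conversely, suppose $\sum_is_iw_i=0$ with $s_i\in\{-1,1\}$. Put $d_i=(-1)^i\sum_{j\le i}s_jw_j$. Then $d_0=d_k=0$, $|d_i|\le W$, and $d_{i-1}+d_i=\pm w_i$. We construct a chain, in the $\sigma$ coordinates, through the points $z_i=(A_i,B_i,C_i+d_i)$. With $h$ and $h'$ as above, go from $z_{i-1}$ to $z_i$ in three legs:

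$$\begin{aligned}
&h(1,0,1),\quad(3D-h)(1,1,0),\quad h'(0,1,1)&&\text{if }h'=h+w_i,\\
&h(0,1,1),\quad(3D-h')(1,1,0),\quad h'(1,0,1)&&\text{if }h'=h-w_i.
\end{aligned}$$

In both cases the legs add up to $(3D,\,3D+w_i,\,h+h')=z_i-z_{i-1}$. Each leg increases a single coordinate of $a$. Prepend the leg $D(0,1,1)$ ending at $z_0$, which starts at $a=(D/2,3D/2,3D/2)$. Append the leg $D(1,0,1)$ starting at $z_k$. The endpoints of all legs, together with the midpoints of the middle legs, form a chain.

The ordering supplied by Lemma 6(ii) has the following properties.

- The midpoints separate each group from all later groups, so there is no loss between groups.
- The point $z_i$ separates the high points and $U_i$ from the low points and $V_i$.
- At the start of the leg ending at $z_i$, we have $\sigma_3=C_i-D$, and either $\sigma_1=A_i$ or $\sigma_2=B_i$. Hence $F_i\le1$.
- At the end of the leg starting at $z_i$, we have $\sigma_3=C_i+D$, and either $\sigma_1=A_i$ or $\sigma_2=B_i$. Hence $S_i\le1$.

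Each group thus contributes at most $4(\lambda_1+\lambda_2)$, and $L=L_0$ by Lemma 7. □

Membership in NP follows from Lemma 6, so part (a) is proved. The design has $N=12(k+1)$ points, which also gives the lower bound in (c).

For (b), observe that Lemmas 7 and 8 remain valid if each level is moved by at most $1/100$. The chain above makes the required separations with a margin of at least 1 in the levels, so the same chain works. In the other direction, the constant 16 in (8) becomes 17, and the final bound becomes $17k+2.02<20k$.

Replace each design point by $M$ distinct points on its ray, with the same response and with levels within $1/100$ of the original. Then $n=NM$, and all response ranks are multiplied by $M$. Call a choice of one copy of each original point a *transversal*. The loss of any ordering is $M^q$ times the average, over transversals, of the loss in the corresponding $N$-point problem.

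If PARTITION has a solution, the chain works for all transversals at once, and the minimum is $M^qL_0$. Otherwise every consistent ordering has loss at least $M^q(L_0+1)$. The gap in $L/n^q$ is at least $N^{-3}$. Taking $M=N^{\lceil4/\xi\rceil}$ makes $n^{-\xi}$ smaller than this gap and proves (b).

Finally, let $T(m)$ be the largest number of consistent orderings of a design with at most $m$ points. A consistent ordering is determined by its upper half and by consistent orderings of the two halves. By Lemma 6(i), the upper half is specified by a cell in the arrangement of hyperplanes $\{b:b\cdot x_i=1\}$. An arrangement of $m$ hyperplanes in $\mathcal R^p$ has at most $(m+1)^p$ cells. Hence $T(2m)\le(2m+1)^pT(m)^2$, and

$$2^{-r}\log T(2^r)\le p\sum_{j\ge1}2^{-j}\log(2^j+1)<\infty.$$

So $T(n)=2^{O(n)}$. All consistent orderings can be listed by inserting the design points one at a time and testing each insertion by linear programming. This completes (c). □

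### 5.3. PROOF OF THEOREM 5

We show that, with high probability, some optimal ordering has well separated crossing times. It can then be found on a grid.

Put $\varepsilon=\theta/(3np\kappa)$ and $Q=[\varepsilon,1]^p$. With probability at least $1-\theta/3$, the design lies in $Q$.

In this subsection a *curve* is a continuous, coordinatewise nondecreasing map $\gamma:[0,\infty)\to\mathcal R_+^p$ with $\gamma(t)\cdot\mathbf 1=t$. For $x\in Q$, the function $\gamma(t)\cdot x$ increases at a rate between $\varepsilon$ and 1. It therefore equals 1 at a unique crossing time in $[1,1/\varepsilon]$. By Lemma 6, a curve with distinct crossing times induces a consistent ordering. Every consistent ordering arises this way, by reparametrizing its path.

Let $t_{(1)}\le\dots\le t_{(n)}$ be the crossing times. The *$r$-span* of the point in position $k$ is $t_{(k+r)}-t_{(k)}$, taken to be infinite if $k+r>n$.

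**Lemma 9.** *Put $\zeta=\theta/(6p^2\kappa n^{p+1})$ and $\delta_p=\zeta^p/(p+1)!$. The probability that the design lies in $Q$ and some curve has a $p$-span less than $\delta_p$ is at most $\theta/3$.*

*Proof.* Such a span gives a vector $a$ and $p+1$ design points with $|a\cdot X_i-1|<\delta_p$. Consider the square matrix with rows $(X_i,1)$ for these points. Column operations replace its last column by the entries $1-a\cdot X_i$. Its determinant is therefore at most $(p+1)!\,\delta_p=\zeta^p$ in absolute value.

This absolute value is the product of the $p$ distances from each point after the first to the affine hull of its predecessors. One of these distances is at most $\zeta$. Given the predecessors, that event confines the point to a slab of half-width $\zeta$, and so has probability at most $2p\kappa\zeta$. Sum over the $p$ distances and the at most $n^{p+1}$ choices of points. □

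For an integer $v$, let $G_v(r,\delta)$ be the event that the design lies in $Q$ and some curve has distinct crossing times, loss at most $v$, and all $r$-spans at least $\delta$. Only the values of the curve at its crossing times matter. Thus this event, and the similar ones below, are semialgebraic in the design for each ranking of the responses, and are measurable.

**Lemma 10.** *For $r\ge1$, $0<\delta\le1$ and $0<\delta'\le\delta/8$,*

$$\mathbf P\{G_v(r+1,\delta)\setminus G_v(r,\delta')\}\le\frac{2^{p+3}\kappa n^2}{\varepsilon^2}\,\frac{\delta'}{\delta}.$$

*Proof.* For $0\le j\le n$, let $E_j$ be the event that the design lies in $Q$ and some curve with distinct crossing times and loss at most $v$ satisfies both of the following:

- All $(r+1)$-spans are at least $\delta\{1-j/(2n)\}$.
- The $r$-spans of $X_1,\dots,X_j$ are at least $\delta'$.

Then $E_0=G_v(r+1,\delta)$ and $E_n\subset G_v(r,\delta')$. It suffices to bound each $\mathbf P(E_{j-1}\setminus E_j)$.

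Fix all the responses and all design points except $X_j$. Let $B\subset Q$ be the set of values of $X_j$ for which $E_{j-1}\setminus E_j$ occurs. Put $\ell=\varepsilon^2\delta/(8n)$. We claim that

$$x\in B,\quad\delta'\le\tau\le\ell\quad\Longrightarrow\quad x+\tau\mathbf 1\notin B. \tag{9}$$

We may assume $x+\tau\mathbf 1\in Q$. Let $\gamma$ witness $E_{j-1}$ when $X_j=x$. Since $E_j$ fails, the $r$-span of $X_j$ is less than $\delta'$. If $X_j$ has an immediate predecessor, that predecessor has $(r+1)$-span at least $\delta/2$. The gap between their crossing times therefore exceeds $\delta/2-\delta'\ge3\delta/8$.

Keep $\gamma$ fixed and move $X_j$ to $x+\tau\mathbf 1$. Its crossing time decreases from $t$ to $t'$, where

$$\{\gamma(t)-\gamma(t')\}\cdot x=\tau t'.$$

The left side lies between $\varepsilon(t-t')$ and $t-t'$, and $1\le t'\le1/\varepsilon$. Hence

$$\delta'\le\tau\le t-t'\le\tau/\varepsilon^2\le\delta/(8n).$$

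The preceding gap, if there is one, remains at least $\delta/4$. The ordering and its loss are thus unchanged. Spans starting at $X_j$ grow by at least $\delta'$. Spans ending at $X_j$ shrink by at most $\delta/(8n)$, and they remain at least $\delta'$ because they contain the preceding gap. All other spans are unchanged. So $\gamma$ now witnesses $E_j$, which proves (9).

Parametrize each line in the direction $\mathbf 1$ by its first coordinate. By (9), a parameter interval of length at most $\ell$ meets $B$ in a set of diameter at most $\delta'$. The part of the line in $Q$ is covered by at most $2/\ell$ such intervals. The relevant lines are indexed by $(x_2-x_1,\dots,x_p-x_1)\in[-1,1]^{p-1}$, so $\mathrm{Leb}(B)\le2^p\delta'/\ell$.

By independence and (4), $\mathbf P(E_{j-1}\setminus E_j)\le\kappa2^p\delta'/\ell$. Summing over $j$ proves the lemma. □

Now set

$$\rho=\frac{\theta\varepsilon^2}{3\cdot2^{p+3}p\,\kappa n^5},\qquad\delta_r=\rho^{\,p-r}\delta_p\quad(1\le r\le p).$$

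Every loss is an integer in $[0,n^3)$. Apply Lemma 10 for each such $v$ and each $r<p$, with $\delta=\delta_{r+1}$ and $\delta'=\delta_r$. The exceptional events have total probability at most $\theta/3$.

With probability at least $1-\theta$, then, the design lies in $Q$ and none of the exceptional events of Lemmas 9 and 10 occurs. Let $v^*$ be the minimal loss. Lemma 9 gives $G_{v^*}(p,\delta_p)$, and descending through $r$ gives $G_{v^*}(1,\delta_1)$. So some optimal ordering is induced by a curve whose consecutive crossing times differ by at least $\delta_1$.

Take the $n-1$ points of this curve at the midpoints between consecutive crossing times. They form a chain in $[0,1/\varepsilon]^p$, and each of their inner products with a design point differs from 1 by at least $\varepsilon\delta_1/2$. Round every coordinate down to a multiple of $\eta=\varepsilon\delta_1/(4p)$. Rounding preserves the chain and changes each inner product by at most $\varepsilon\delta_1/4$. Hence it preserves all the separations.

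The algorithm searches these grid chains as follows.

1. List the points $b\in\eta\mathbb Z^p\cap[0,1/\varepsilon]^p$ with $b\cdot X_i\ne1$ for all $i$, and compute $S(b)=\{i:b\cdot X_i>1\}$.
2. For $1\le k<n$, let layer $k$ contain the points with $|S(b)|=k$. Add a source with $S=\emptyset$ and a sink with $S=\{1,\dots,n\}$.
3. Join $b$ to $b'$ in the next layer if $b\le b'$. Join the source to all of layer 1, and all of layer $n-1$ to the sink.
4. If an arc from $b$ to $b'$ adds the index $i$ to $S$, give it cost $\sum_{j\notin S(b')}\omega_{ij}$.
5. Return the ordering given by a cheapest route from source to sink. Report failure if there is no route.

By Lemma 6(ii), every route gives a consistent ordering, and its cost is the loss of that ordering. On the event above, some route has cost $v^*$. The grid has at most $\{1+1/(\varepsilon\eta)\}^p$ points. For fixed $p$, this number and the running time are polynomial in $n\kappa/\theta$. □

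## 6. TABLES

Table 1: Exact rank regression with a fixed number $p$ of drugs.

| Contours | Points needed to check an ordering | Worst-case optimization | Independent data under (4) |
|---|---|---|---|
| Parallel (known) | At most $2p$ | Polynomial | Polynomial |
| Asynergistic, $p=2$ | 4 | $O(n^2\log n)$ | $O(n^2\log n)$ |
| Asynergistic, $p\ge3$ | Unbounded | NP-hard; $2^{\Theta(n)}$ under ETH | Polynomial, with high probability |
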